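# Power Allocation Games on Weighted Directed Signed Networks: Nash Equilibria and Convergence Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a power-allocation game, countries divide their power among self-defense, support for friends, and attacks on enemies. For undirected, unweighted networks with integer powers, Zhang, Li, and Mei proved that a pure-strategy Nash equilibrium exists and that their coevolutionary dynamics converge. They left weighted networks as future work. We extend both theorems to every weighted directed signed network, where a country puts survival first and then maximizes an additive function of its neighbors' states. An equilibrium without danger or support exists for integer or real powers. Existence persists if one country has a non-additive monotone preference, and can fail if two do. With bounded integer powers, the coevolutionary dynamics reach an equilibrium almost surely. We also study uniformly activated best responses that waste no power. If powers are bounded, safe countries grow, and precarious countries keep their power, these dynamics reach a Nash equilibrium in finite expected time, even with real powers. Our bound is exponential in the maximum in-degree in general. For integer powers and weights and unit growth steps, it is polynomial in the number of countries, the power cap, and the largest weight.

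**Index Terms**—Signed network, network games, Nash equilibrium, best-response dynamics, convergence time.

## I. Introduction

### A. Background and motivation

Power-allocation games describe countries that use limited resources to survive, to protect their friends, and to weaken their enemies. A country rarely regards all of its relations as equally important, and two countries need not value a relation in the same way. Such differences matter as soon as a country may give up one objective for another. This paper asks whether equilibria still exist when these trade-offs are weighted, whether decentralized updates find them, and how long that takes.

### B. Literature review

Li and Morse introduced the game and proved equilibrium existence for a partial preference order [2], [3]. Weighted utilities appear in their study of a welfare paradox [4]. Li, Yue, Liu, and Morse [5] simulated best responses under weighted utilities, stopping after a prescribed number of rounds if no equilibrium had been found.

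The closest work is that of Zhang, Li, and Mei [1]. In their model, a country ranks outcomes first by its own survival and then by the number of neighbors in a desired state. For undirected, unweighted networks with integer powers, they construct an equilibrium with no danger and no support [1, Thm. 1]. They also prove almost-sure convergence of their coevolutionary power-strategy (COPS) dynamics [1, Thm. 3]. Both proofs rely on the number of precarious countries being nondecreasing along suitable updates. With weights this fails, because a country may release two unimportant enemies to contain one important enemy. Weighted networks are listed in [1] as future work. Best-response updates and real powers are examined there only numerically, and no convergence time is given.

Two classical ideas are used below. Our equilibrium construction is a serial dictatorship, a standard device in allocation theory [6]. Deducing almost-sure convergence from the existence of a path to equilibrium is the weak-acyclicity method [7], [8], which [1] also uses.

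### C. Statement of contributions

Our results hold on arbitrary directed signed networks with arbitrary positive weights.

First, for additive utilities that put survival first, we prove that an equilibrium with no danger and no support exists for integer or real powers (Theorem 1). One country may be exempted from additivity, but in general two may not (Theorem 2).

Second, we prove that the COPS dynamics of [1], with bounded integer powers and weighted additive utilities, reach an equilibrium almost surely (Theorem 3). Theorems 1 and 3 contain the statements of Theorems 1 and 3 of [1] as special cases.

Third, we bound the expected convergence time of best responses that waste no power, under uniform activation and the growth assumptions of Section IV-A (Theorem 4). The bound is finite for real powers and is independent of the initial state. For unit weights, integer powers at most $K$, and unit growth steps, it is $O(n^5K(n+K))$ for $n$ countries. To our knowledge, no convergence-time bound was known even in the unweighted case.

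The main new tool is a potential function that counts allocations instead of measuring their sizes.

### D. Organization

Section II treats the static game, Section III the COPS dynamics, and Section IV best responses. Section V discusses the remaining questions. The longer proofs of lemmas are in the appendices.

## II. Static model: power-allocation games on weighted signed networks

### A. Basic notations and definitions

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Write $z^+=\max\{z,0\}$, and let $\mathbb 1_{\{\cdot\}}$ be the indicator function. Powers and allocations take values in $\mathbb D$, which is $\mathbb N=\{0,1,\dots\}$ in the *integer model* and $[0,\infty)$ in the *real model*.

### B. Model setup

*Network:* Country $i$ has disjoint sets $\mathcal F_i,\mathcal A_i\subseteq\mathcal V\setminus\{i\}$ of friends and enemies. Unlike [1], we do not count $i$ as its own friend. Put $\mathcal N_i=\mathcal F_i\cup\mathcal A_i$. Each $j\in\mathcal N_i$ defines an arc $(i,j)$ of weight $w_{ij}>0$, called a *support arc* if $j\in\mathcal F_i$ and an *attack arc* otherwise. Neither relations nor weights need be reciprocal.

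Write $w_i(S)=\sum_{j\in S}w_{ij}$. Let $m\ge1$ be the number of arcs, $\Delta$ the maximum in-degree, and $\bar w$ the largest weight.

*Strategies:* A *strategy matrix* is a matrix $X\in\mathbb D^{n\times n}$ with $x_{ij}=0$ unless $j\in\mathcal N_i\cup\{i\}$. Its $i$-th row sum $p_i$ is the *power* of $i$. In the static game the powers are prescribed.

**Definition 1 (Safety states).** The power retained by $j$, the support it receives, and the attack it receives are
$$r_j=x_{jj}+\sum_{k\in\mathcal A_j}x_{jk},\qquad h_j=\sum_{i:\,j\in\mathcal F_i}x_{ij},\qquad a_j=\sum_{i:\,j\in\mathcal A_i}x_{ij}.$$
Let $s_j(X)=r_j+h_j-a_j$. Country $j$ is *safe*, *precarious*, or *in danger* according as $s_j(X)$ is positive, zero, or negative.

Note that $r_j$ equals $p_j$ minus the support that $j$ gives.

**Definition 2 (Utility).** Let
$$G_i(X)=\{j\in\mathcal F_i: s_j(X)\ge0\}\cup\{j\in\mathcal A_i: s_j(X)\le0\}.$$
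The utility of $i$ is
$$u_i(X)=\begin{cases}w_i(G_i(X)),& s_i(X)\ge0,\\ v_i(G_i(X)),& s_i(X)<0,\end{cases}$$
where $v_i$ is any set function with negative values.

Reciprocal relations, unit weights, and $v_i(S)=|S|-n-1$ give the utility of [1] up to an additive constant. A constant $v_i$ gives the weighted preferences of [5].

*Nash equilibrium:* A strategy matrix $Y$ is an *$i$-revision* of $X$ if it agrees with $X$ outside row $i$. The sum of row $i$ may change. We call $X$ a (pure-strategy) *Nash equilibrium* if no country $i$ has an $i$-revision with the same row sum and higher utility.

For an $i$-revision $Y$ of $X$,
$$s_j(Y)=\begin{cases}s_j(X)+x_{ij}-y_{ij},& j\in\mathcal A_i,\\ s_j(X)-x_{ij}+y_{ij},& j\in\mathcal F_i,\\ s_j(X),& j\notin\mathcal N_i\cup\{i\}.\end{cases}\tag{1}$$

**Definition 3 (Prices and frugality).** The *price* of $j$ for $i$ under $X$ is
$$c_{ij}=\begin{cases}(x_{ij}+s_j(X))^+,& j\in\mathcal A_i,\\ (x_{ij}-s_j(X))^+,& j\in\mathcal F_i.\end{cases}$$
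An $i$-revision $Y$ is *frugal* if $y_{ij}\in\{0,c_{ij}\}$ for all $j\in\mathcal N_i$. It is *restrained* if $y_{ij}\le\max\{x_{ij},c_{ij}\}$ for all $j\in\mathcal N_i$.

Every frugal revision is restrained.

**Fact 1.** Let $Y$ be an $i$-revision of $X$, and let $j\in\mathcal N_i$.

1. The price $c_{ij}$ is the same under $X$ and $Y$, and $j\in G_i(Y)$ if and only if $y_{ij}\ge c_{ij}$. If $y_{ij}>0$, then $s_j(Y)=0$ if and only if $y_{ij}=c_{ij}$.
2. Some frugal $i$-revision has the same row sum as $Y$ and gives $i$ utility at least $u_i(Y)$.
3. If $s_i(X)\ge0$, then increasing $x_{ii}$ leaves $u_i$ unchanged.

*Proof:* Statements 1) and 3) follow from (1). For 2), lower $y_{ij}$ to $c_{ij}$ for $j\in G_i(Y)$ and to zero for the other neighbors, and put the released power on the diagonal. This preserves $G_i$ and does not lower $s_i$. ∎

### C. Existence and computation of Nash equilibrium

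**Theorem 1 (Existence of Nash equilibrium).** In the integer or real model, for every weighted directed signed network and all powers, the game with the utilities of Definition 2 has a Nash equilibrium. It can be chosen so that no country is in danger, no country supports another, and every country has at most one attacker.

*Proof:* Call $T\subseteq\mathcal A_i$ *affordable for $i$* if $\sum_{j\in T}p_j\le p_i$. For $i=1,\dots,n$ in turn, let $T_i$ maximize $w_i$ among the affordable subsets of $\mathcal A_i\setminus(T_1\cup\dots\cup T_{i-1})$. Set $x_{ij}=p_j$ for $j\in T_i$, and put the rest of $p_i$ on the diagonal.

The sets $T_i$ are disjoint. Hence $s_j(X)=0$ for $j$ in their union, and $s_j(X)=p_j$ otherwise. This gives the three structural properties.

Fix $i$ and put $O_i=\bigcup_{k\ne i}T_k$. Then
$$G_i(X)\supseteq\mathcal F_i\cup(\mathcal A_i\cap O_i)\cup T_i.\tag{2}$$
Let $Y$ be an $i$-revision with row sum $p_i$, and put $T=(G_i(Y)\cap\mathcal A_i)\setminus O_i$. Then
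$$G_i(Y)\subseteq\mathcal F_i\cup(\mathcal A_i\cap O_i)\cup T.\tag{3}$$
Every $j\in\mathcal A_i\setminus O_i$ has price $p_j$, so $T$ is affordable by Fact 1. Since $T$ avoids $T_1,\dots,T_{i-1}$, we have $w_i(T)\le w_i(T_i)$. By (2), (3), and additivity,
$$u_i(Y)\le w_i(G_i(Y))\le w_i(G_i(X))=u_i(X).\qquad\blacksquare$$

The construction solves one knapsack problem per country. With unit weights, this amounts to sorting enemies by power.

**Remark 1.** The equilibrium constructed in [1] is a symmetric matrix. With weights, symmetry cannot be required in general. In the integer model, take three mutual enemies of power one. Let $w_{12}=w_{23}=w_{31}=2$, and let the other weights be one. A symmetric strategy matrix is either diagonal or has exactly one pair $i,i+1$ attacking each other (indices modulo 3). In the first case, any country gains by attacking. In the second, $i+1$ gains by attacking $i+2$ instead.

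### D. Limits of existence: non-additive preferences

Call country $i$ *exceptional* if, in Definition 2, $w_i(\cdot)$ is replaced by an arbitrary nonnegative, nondecreasing set function $f_i$.

**Theorem 2 (Exceptional countries).** The following hold in both the integer and the real model.

1. Theorem 1 remains true if one country is exceptional.
2. For every $\varepsilon\in(0,1)$, there is an undirected game with six countries, two of them exceptional, that has no Nash equilibrium. The two exceptional countries satisfy $0\le f_i(S)-|S|\le\varepsilon$ for all $S\subseteq\mathcal N_i$.

*Proof:* For 1), label the exceptional country $n$. In the construction above, let $T_n$ maximize $f_n(\mathcal F_n\cup(\mathcal A_n\cap O_n)\cup T)$ over the affordable sets $T\subseteq\mathcal A_n\setminus O_n$. By (2), (3), and monotonicity, country $n$ cannot gain. The argument for the other countries is unchanged.

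For 2), take powers $(2,2,2,2,2,1)$ and no friendships. Let the mutual enmities be
$$\{1,3\},\ \{1,4\},\ \{1,5\},\ \{2,3\},\ \{2,4\},\ \{2,6\}.$$
Countries $3,\dots,6$ have unit weights. For $i=1,2$, let $f_i(S)=|S|+\varepsilon\mathbb 1_{\{S\in\mathcal B_i\}}$ and $v_i=f_i-7$, where
$$\mathcal B_1=\{\{5\},\{3,4\}\},\qquad \mathcal B_2=\{\{4\},\{3,6\},\{4,6\}\}.$$
There are no friends, so no country can change its own safety state. Countries 1 and 2 therefore simply maximize $f_1$ and $f_2$.

Suppose $X$ is an equilibrium. Let $S$ be the set of countries in $\{3,4,5,6\}$ that are not safe, so that $G_1=S\setminus\{6\}$ and $G_2=S\setminus\{5\}$. Only four units of power can attack these countries, so $|S|\le2$.

Country 1 can secure $1+\varepsilon$ by spending its power on country 5. Hence $G_1=\{5\}$ or $|G_1|=2$. Likewise, $G_2=\{4\}$ or $|G_2|=2$. There are three cases.

- If $6\in S$, then $G_1=\{5\}$. Hence $G_2=\{6\}$, a contradiction.
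- If $6\notin S$ and $5\in S$, then $S=\{4,5\}$ and $x_{15}=x_{24}=2$. Country 1 gains by moving its power to country 3.
- Otherwise $S=\{3,4\}$, and $x_{2j}\le1$ for some $j\in\{3,4\}$. Country 2 keeps $x_{2j}$ and spends one unit on country 6. This raises $f_2$ from $2$ to at least $2+\varepsilon$.

Thus no equilibrium exists. ∎

The two exceptional countries merely break ties in the preferences of [1], and this is enough to destroy existence. From now on, no country is exceptional.

## III. Dynamic model: coevolution of powers and strategies

### A. Model setup and notation

We recall the COPS dynamics of [1], now with the utilities of Definition 2. Fix an integer $K\ge1$, and let $\Omega$ be the finite set of integer strategy matrices with all powers at most $K$.

At each step, a country $i$ is drawn independently from a fixed distribution of full support. Its new power is $\min\{p_i+1,K\}$ if it is safe, $p_i$ if it is precarious, and $(p_i-1)^+$ if it is in danger. Given the current matrix $X$, define:

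- $\Omega_1$, the restrained $i$-revisions whose $i$-th row sums to the new power;
- $\Omega_2$, the $Y\in\Omega_1$ with $u_i(Y)>u_i(X)$;
- $\Omega_4$, the $Y\in\Omega_1$ with $u_i(Y)=u_i(X)$;
- $\Omega_3$, the $Y\in\Omega_4$ with $y_{ij}\le x_{ij}$ for $j\in\mathcal A_i$ and $y_{ij}=x_{ij}$ for $j\in\mathcal F_i$.

The next matrix is uniform on $\mathbf U_i(X)$, the first nonempty set in the list $\Omega_2,\Omega_3,\Omega_4,\Omega_1$. These are Rules 1–4 of [1]. A matrix $X$ is an *equilibrium of the dynamics* if $\mathbf U_i(X)=\{X\}$ for every $i$.

### B. Convergence analysis

**Theorem 3 (Convergence of the COPS dynamics).** On every weighted directed signed network and from every $X(0)\in\Omega$, the COPS dynamics almost surely reach an equilibrium in finite time. Every such equilibrium is a Nash equilibrium in which no country is in danger and every safe country has power $K$.

The proof has three steps:

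1. Pass to a closed class of updates by countries that are not in danger.
2. Show that within this class danger is absent and support is constant.
3. Minimize a potential over the class.

We need three lemmas, all valid in both the integer and the real model. The first is a directed version of [1, Lemma 2].

**Lemma 1.** If some country is in danger, then some country in danger is attacked by a country that is not in danger.

*Proof:* Let $S\ne\varnothing$ be the set of countries in danger. If all attacks on $S$ came from $S$, then $\sum_{j\in S}a_j\le\sum_{j\in S}r_j$. This would give $\sum_{j\in S}s_j\ge0$, which is impossible. ∎

Define the *exposure* of country $j$ by
$$\psi_j(X)=\max\{h_j,\ a_j-r_j\}.$$
It equals $h_j$ when $s_j\ge0$, and $a_j-r_j$ when $s_j\le0$.

**Lemma 2 (Monotonicity of exposure).** If $Y$ is a restrained $i$-revision of $X$, then $\psi_j(Y)\le\psi_j(X)$ for all $j\ne i$. The same holds for $j=i$ if $s_i(Y)\ge0$.

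*Proof:* Let $j\ne i$. If $y_{ij}\le x_{ij}$, neither term of the maximum increases. Otherwise $0<y_{ij}\le c_{ij}$. For $j\in\mathcal F_i$, (1) then gives $s_j(Y)\le0$, so $\psi_j(Y)$ equals the unchanged term $a_j-r_j$. For $j\in\mathcal A_i$, it gives $s_j(Y)\ge0$, so $\psi_j(Y)$ equals the unchanged term $h_j$. Finally, $h_i$ is unchanged, and $\psi_i(Y)=h_i$ if $s_i(Y)\ge0$. ∎

Call an arc $(i,j)$ *used* if $x_{ij}>0$, and *loose* if it is used and $s_j\ne0$. Let $d_j$ be the number of used arcs entering $j$, and $\ell_i$ the number of loose attack arcs leaving $i$. Let $Q$ be the total weight of the used attack arcs. Define
$$\phi_j=d_j-\mathbb 1_{\{d_j>0,\ s_j=0\}},\qquad H=2\bar w\sum_{j}\phi_j-Q.$$
Then $-m\bar w\le H\le2m\bar w$.

**Lemma 3 (Potential).** Let $Y$ be an $i$-revision of $X$ with $y_{ij}\in\{0,c_{ij}\}$ for $j\in\mathcal A_i$ and $y_{ij}\in\{0,c_{ij},x_{ij}\}$ for $j\in\mathcal F_i$.

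1. We have $H(Y)\le H(X)+(n+1)\bar w$.
2. Suppose that no country is in danger under $X$ or $Y$, and that the power of $i$ is unchanged if $s_i(X)=0$. Then
$$H(X)-H(Y)\ge\bar w\,\ell_i(X)+u_i(Y)-u_i(X).\tag{4}$$

The proof is in Appendix I.

*Proof of Theorem 3:*

*Step 1.* Form a directed graph on $\Omega$ with an edge $X\to Y$ whenever $Y\in\mathbf U_i(X)$ for some $i$ with $s_i(X)\ge0$. For such an $i$, power does not decrease, so $\Omega_3\ne\varnothing$ by Fact 1. Hence $\mathbf U_i(X)$ is $\Omega_2$ or $\Omega_3$. In particular, $u_i(Y)\ge u_i(X)\ge0$, and so $s_i(Y)\ge0$.

Both $\Omega_2$ and $\Omega_3$ are closed under *trimming*, by which we mean moving power from attack arcs of $i$ to the diagonal without changing $G_i$. Indeed, trimming preserves $s_i$, $u_i$, and the defining inequalities.

From any matrix, one can reach a strongly connected component $\mathcal C$ with no outgoing edge. Along edges, powers do not decrease, and by Lemma 2 exposures do not increase. Thus all powers and all exposures are constant on $\mathcal C$.

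*Step 2.* Suppose some country is in danger under $X\in\mathcal C$. Lemma 1 gives $i$ and $j\in\mathcal A_i$ with $s_i(X)\ge0>s_j(X)$ and $x_{ij}>0$. Take $Y\in\mathbf U_i(X)$. Since $Y$ is restrained, $y_{ij}\le x_{ij}$. If equality holds, then $s_j(Y)\le-1$, and we trim one unit from $y_{ij}$. We may therefore assume $y_{ij}<x_{ij}$.

Both $h_j$ and $a_j-r_j$ under $Y$ are now smaller than $\psi_j(X)$. This contradicts the constancy of $\psi_j$. So no country is in danger anywhere in $\mathcal C$.

It follows that $h_j=\psi_j$ is constant on $\mathcal C$. An edge changes only one row, so every allocation on a support arc is constant on $\mathcal C$.

*Step 3.* Let $X^*$ minimize $H$ on $\mathcal C$. Fix $i$ and $Y\in\mathbf U_i(X^*)$. Trim to zero all attacks of $i$ on enemies that are safe under $Y$. The result $Y'$ lies in $\mathbf U_i(X^*)\subseteq\mathcal C$, and $u_i(Y')=u_i(Y)$.

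No country is in danger under $Y'$, so every enemy still attacked by $i$ is precarious. By Fact 1, $y'_{ij}\in\{0,c_{ij}\}$ for $j\in\mathcal A_i$. Support and power are unchanged, so (4) applies:
$$0\ge H(X^*)-H(Y')\ge\bar w\,\ell_i(X^*)+u_i(Y)-u_i(X^*).$$
Since $u_i(Y)\ge u_i(X^*)$, we obtain $\ell_i(X^*)=0$ and $u_i(Y)=u_i(X^*)$. In particular, $\mathbf U_i(X^*)=\Omega_3$.

A revision in $\Omega_3$ adds no element to $G_i$. Because $\ell_i(X^*)=0$, lowering any attack would remove an element from $G_i$ and reduce $u_i$. Hence $Y=X^*$, and $X^*$ is an equilibrium of the dynamics.

Every state of the finite Markov chain thus has a path of positive probability to an absorbing state. Absorption therefore occurs almost surely.

Finally, if $X$ is any equilibrium of the dynamics, then $\{X\}$ is a component of the kind considered above. By Step 2, no country is in danger. Safe countries have power $K$, since otherwise they would grow. By Fact 1, a profitable deviation could be taken frugal, hence restrained, and would belong to $\Omega_2$. So $X$ is a Nash equilibrium. ∎

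## IV. Best-response dynamics: real powers and convergence time

### A. Model setup and notation

We now allow either model. Fix $K\in\mathbb D$ with $K>0$, caps $K_i\in\mathbb D\cap[0,K]$, and constants $\delta>0$ and $\eta\in(0,1]$. The initial strategy matrix is arbitrary, subject to $p_i\le K_i$. At each step a country $i$ is chosen uniformly, independently of the past, and makes two updates.

*Power update:* Country $i$ draws a new power $p_i'\in\mathbb D\cap[0,K_i]$. The rule may be random and history-dependent, subject to the following conditions.

- If $i$ is safe, then $p_i'\ge p_i$. Moreover, $p_i'\ge\min\{p_i+\delta,K_i\}$ with conditional probability at least $\eta$.
- If $i$ is precarious, then $p_i'=p_i$.
- If $i$ is in danger, there is no further restriction.

*Strategy update:* Country $i$ adopts a frugal $i$-revision with row sum $p_i'$ that maximizes $u_i$. It keeps its current row if that row is such a maximizer. Other ties are broken by any rule. By Fact 1, the chosen row is a best response among all rows with sum $p_i'$.

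We call this process the *frugal best-response (FBR) dynamics*. A *rest point* is a Nash equilibrium with no country in danger, no loose arc, and every safe country at its cap. All rows of a rest point are frugal, so the process never leaves it.

### B. Convergence time

Let $\gamma$ be the smallest positive value of $w_i(S)-w_i(T)$ over all $i$ and all $S,T\subseteq\mathcal N_i$. Put
$$\rho=\bar w/\gamma,\qquad \kappa=\lceil K/\delta\rceil,\qquad B=\begin{cases}2^\Delta&\text{in the real model},\\ \min\{2^\Delta,\ 1+\Delta K\}&\text{in the integer model}.\end{cases}$$
Then $\rho\ge1$, and $\rho\le\bar w$ if the weights are integers.

**Theorem 4 (Expected convergence time).** On every weighted directed signed network and from every initial matrix, the first time $\tau$ at which the FBR dynamics are at a rest point satisfies
$$\mathbb E\,\tau\le 9\,\eta^{-1}n^2(m+n)(n\rho+\kappa)\,B.$$
In particular, a Nash equilibrium with no country in danger is reached in finite time almost surely.

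For unit weights in the integer model with the power update of Section III, the bound is $O(n^5K(n+K))$. The static game is also covered: keep all powers fixed and take $K_i=p_i$, $\delta=K$, and $\eta=1$. For unit weights and integer powers, the bound is then $O(n^6K)$.

Lemma 3 controls the steps without danger. Two more lemmas control the others. Define
$$\lambda_j(X)=\big|\{i: j\in\mathcal F_i,\ x_{ij}>0\}\big|+\mathbb 1_{\{s_j(X)<0\}}.$$

**Lemma 4.** Consider a step $X\to Y$ of the FBR dynamics made by country $i$. If $s_i(X)\ge0$, then $u_i(Y)\ge u_i(X)$ and $s_i(Y)\ge0$. In every case, $\lambda_j(Y)\le\lambda_j(X)$ for all $j$.

**Lemma 5 (Time spent in danger).** Let $D$ be the number of times $t\ge0$ at which some country is in danger under $X(t)$. Then $\mathbb E D\le nB(m+2n)$.

The proofs are in Appendices II and III.

*Proof of Theorem 4:* Define
$$\Lambda=\sum_j\lambda_j,\qquad R=\sum_i\Big\lceil\frac{K_i-p_i}{\delta}\Big\rceil,\qquad L=\frac H\gamma+m\rho+\Lambda+R.$$
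Then $0\le L\le L_0:=3m\rho+m+n+n\kappa$.

Call a step *calm* if no country is in danger before or after it. There are at most $2D$ other steps. In a calm step, none of $H$, $\Lambda$, and $R$ increases, by Lemmas 3 and 4 and the power update. In any step, the same lemmas show that $L$ increases by at most $J:=(n+1)\rho+\kappa$.

Call a step *productive* if it is not calm or if it lowers $L$ by at least one. The total number $N$ of productive steps satisfies
$$N\le 2D+(L_0+2JD).\tag{5}$$

We claim that, away from rest points, the next step is productive with conditional probability at least $\eta/n$. This is immediate if some country is in danger. Otherwise one of the following cases holds. In each case, suppose that the indicated country $i$ is activated. If the step is not calm, it is productive, so we need only consider calm steps.

1. *Country $i$ has a loose attack arc.* By (4), $H$ falls by at least $\bar w\ge\gamma$.
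2. *Country $i$ has a profitable deviation.* Its power does not decrease, so by Fact 1 its utility rises. The rise is at least $\gamma$. By (4), $H$ falls by at least $\gamma$.
3. *No attack arc is loose, but a support arc $(i,j)$ is loose.* Then $j$ is safe and therefore unattacked. Hence $s_j\ge x_{ij}$ and $c_{ij}=0$. Country $i$ withdraws its support, and $\Lambda$ falls by at least one.
4. *Country $i$ is safe and below its cap.* With probability at least $\eta$, the power update lowers $R$ by at least one.

This proves the claim. Summing over time gives $\mathbb EN\ge(\eta/n)\,\mathbb E\tau$.

Since $n\ge2$ and $\rho,\kappa\ge1$, we have
$$L_0\le2(m+n)(n\rho+\kappa),\qquad J+1\le2(n\rho+\kappa).$$
By (5) and Lemma 5,
$$\mathbb EN\le(2+8nB)(m+n)(n\rho+\kappa)\le9nB(m+n)(n\rho+\kappa).$$
The stated bound follows. ∎

**Remark 2 (Frugality cannot simply be dropped).** Suppose instead that powers are fixed and a country keeps its row whenever that row is a best response. Then convergence can fail, in either model.

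Take seven countries with powers $(1,1,1,0,0,0,6)$. Each $i\in\{1,2,3\}$ has the friend $i+3$, with weight one. Its enemy, with weight two, is its successor on the cycle $1\to2\to3\to1$. Country 7 has friends $1,2,3$ and enemies $4,5,6$, and initially allocates one unit to each. There are no other arcs.

Whatever the others do, $s_i\ge0\ge s_{i+3}$ for $i=1,2,3$, and $s_7>0$. So country 7 never changes its row. If the successor of $i$ spends its whole unit on support, the unique best response of $i$ is to spend its unit on attack. Otherwise it is to spend its unit on support. These conditions cannot all hold on a cycle of length three, so no Nash equilibrium is ever reached.

## V. Conclusion and Further Discussion

The existence and convergence theorems of [1] hold on all weighted directed signed networks with additive utilities that put survival first. For existence, additivity can be waived for one country but in general not for two. Frugal best responses admit an explicit bound on the expected convergence time, including for real powers.

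Theorem 4 concerns the FBR dynamics, and we prove no rate for Rules 1–4. Its growth assumptions also differ from those of the real-valued experiment in [1], where only the mean increment is required to increase with the state. It remains open whether the factor $2^\Delta$ in the real model can be replaced by a polynomial.

## Appendix I. Proof of Lemma 3

We first show that, if $j\in\mathcal N_i$ and $y_{ij}\in\{0,c_{ij}\}$, then
$$\phi_j(Y)\le\phi_j(X)-\mathbb 1_{\{(i,j)\text{ is loose under }X\}}.\tag{6}$$
Let $e$ be the number of used arcs entering $j$ from countries other than $i$. If $y_{ij}=0$, then $d_j(Y)=e$. If $y_{ij}=c_{ij}>0$, then $d_j(Y)=e+1$ and $s_j(Y)=0$. In both cases $\phi_j(Y)\le e$.

If $(i,j)$ is loose under $X$, then $\phi_j(X)=e+1$. If it is not loose, then $\phi_j(X)=e$, except possibly when $x_{ij}=0$ and $s_j(X)=0$. In that case $c_{ij}=y_{ij}=0$, so $\phi_j$ is unchanged. This proves (6).

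For every other $j\ne i$, we have $y_{ij}=x_{ij}$, so $\phi_j$ is unchanged. Also, $d_i$ is unchanged. Thus $\phi_i$ increases by at most one, and it can increase only if $s_i(X)=0\ne s_i(Y)$. Since $Q$ falls by at most $(n-1)\bar w$, Statement 1) follows.

Assume now the hypotheses of Statement 2). If $\phi_i$ increases, then $s_i(X)=0<s_i(Y)$ and the power of $i$ is unchanged. Hence $y_{ik}<x_{ik}$ for some $k\in\mathcal F_i$. By (1), $s_k(X)>s_k(Y)\ge0$, so the support arc $(i,k)$ is loose under $X$. By (6), the fall in $\phi_k$ offsets the rise in $\phi_i$. Applying (6) to the attack arcs as well, we obtain
$$\sum_j\phi_j(X)-\sum_j\phi_j(Y)\ge\ell_i(X).\tag{7}$$

Define three subsets of $\mathcal A_i$:
$$S_0=\{j:c_{ij}=0\},\qquad S_X=\{j:x_{ij}>0,\ s_j(X)=0\},\qquad S_Y=\{j:y_{ij}>0\}.$$
By Fact 1, and since no friend is in danger, $G_i(Y)$ is the disjoint union of $\mathcal F_i$, $S_0$, and $S_Y$. Similarly, $G_i(X)$ contains the disjoint union of $\mathcal F_i$, $S_0$, and $S_X$. The used attack arcs of $i$ under $X$ are those ending in $S_X$, together with $\ell_i(X)$ loose arcs. Therefore
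$$u_i(Y)-u_i(X)\le w_i(S_Y)-w_i(S_X)\le Q(Y)-Q(X)+\bar w\,\ell_i(X).\tag{8}$$
Inequalities (7) and (8) give (4). ∎

## Appendix II. Proof of Lemma 4

If $s_i(X)\ge0$, then $p_i'\ge p_i$. By Fact 1, $u_i(Y)\ge u_i(X)\ge0$, so $s_i(Y)\ge0$. The supporters of $i$ do not change in the step. Hence $\lambda_i$ does not increase, whether or not $i$ was in danger.

Let $j\in\mathcal A_i$. The supporters of $j$ are unchanged. If $s_j(X)\ge0$, then $s_j(Y)=c_{ij}-y_{ij}\ge0$. So $\lambda_j$ does not increase.

Let $j\in\mathcal F_i$, and let $e$ be the number of supporters of $j$ other than $i$. If $c_{ij}=0$, then $y_{ij}=0$ and $s_j(Y)\ge0$, so $\lambda_j(Y)=e\le\lambda_j(X)$. If $c_{ij}>0$, then $j$ is in danger exactly when $i$ allocates less than $c_{ij}$ to it. Hence $\lambda_j(X)\ge e+1$, while frugality gives $\lambda_j(Y)=e+1$.

For all remaining $j$, $\lambda_j$ is unchanged. ∎

## Appendix III. Proof of Lemma 5

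Fix $j$, and let $b$ be the number of support arcs entering $j$, used or not. We construct a function $Z$ with $0\le Z\le b+2$ such that
$$\mathbb E\big[Z(X(t+1))-Z(X(t))\ \big|\ \text{history up to }t\big]\le-\frac{\mathbb 1_{\{s_j(X(t))<0\}}}{nB}.\tag{9}$$
Summing (9) over $t$ shows that the expected number of times at which $j$ is in danger is at most $nB(b+2)$. Summing over $j$ then proves the lemma.

Suppose $j$ is in danger. Then it has at least one *attacker*, that is, a country $i$ with $j\in\mathcal A_i$ and $x_{ij}>0$. When an attacker $i$ is activated, frugality and (1) leave two possibilities.

- **(a)** If $x_{ij}\ge|s_j|$, then $j$ leaves danger and $\lambda_j$ falls by one.
- **(b)** If $x_{ij}<|s_j|$, then $c_{ij}=0$ and $i$ withdraws its attack. Country $j$ stays in danger with one attacker fewer, and $\psi_j$ falls by $x_{ij}$.

A country $i$ with $j\in\mathcal A_i$ and $x_{ij}=0$ has price $c_{ij}=0$, so it does not start an attack.

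*The bound $2^\Delta$, in either model.* Let $k$ be the current number of attackers of $j$, and define
$$g(k)=\binom{k+b+1}{k}^{-1},\qquad Z=\lambda_j-g(k)\,\mathbb 1_{\{s_j<0\}}.$$
We have $0\le Z\le b+1$. We also have
$$k\,g(k-1)=(k+b+1)\,g(k),\qquad 1\ge g(k)\ge2^{-(k+b)}\ge2^{-\Delta}.$$

If $j$ is not in danger, then $Z$ does not increase, by Lemma 4. Suppose $j$ is in danger.

- Activating any of the $k$ attackers lowers $Z$ by at least $g(k-1)-g(k)$, by (a) and (b).
- Activating any of the $b$ countries that regard $j$ as a friend raises $Z$ by at most $g(k)$, by Lemma 4.
- Activating $j$ leaves $Z$ unchanged or changes it by $g(k)-1\le0$.
- Other activations leave $Z$ unchanged.

The expected change is therefore at most
$$\frac{b\,g(k)-k\big(g(k-1)-g(k)\big)}{n}=-\frac{g(k)}n\le-\frac1{n2^\Delta}.$$

*The bound $1+\Delta K$, in the integer model.* Define
$$Z=\lambda_j+\frac{\psi_j}{1+\psi_j},$$
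so that $0\le Z\le b+2$. By Lemmas 2 and 4, $Z$ can increase only when $j$ is activated while in danger.

Suppose $j$ is in danger, and write $\psi=\psi_j=a_j-r_j\ge1$. Activating $j$ changes neither $a_j$ nor $h_j$, and $h_j<a_j$. The new exposure is thus at most $a_j\le\Delta K$. So $Z$ rises by at most
$$\frac1{1+\psi}-\frac1{1+\Delta K}.\tag{10}$$

We next sum the decreases of $Z$ over the activations of the attackers. If some attacker is in case (a), it alone contributes at least $1$. Otherwise all attackers are in case (b). Since $x_{ij}\ge1$, attacker $i$ then contributes
$$\frac{x_{ij}}{(1+\psi-x_{ij})(1+\psi)}\ge\frac{x_{ij}}{\psi(1+\psi)}.$$
The allocations $x_{ij}$ of the attackers add up to $a_j\ge\psi$. In both cases the total decrease is at least $1/(1+\psi)$. Together with (10), this bounds the expected change of $Z$ by $-1/(n(1+\Delta K))$.

Choosing the function that corresponds to $B$ proves (9). ∎

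## References

[1] C. Zhang, Y. Li, and W. Mei, "Power allocation games on signed networks: Nash equilibria and coevolutionary dynamics," arXiv:2511.08033, 2025.

[2] Y. Li and A. S. Morse, "Game of power allocation on networks," in *Proc. American Control Conference*, 2017, pp. 5231–5236.

[3] Y. Li and A. S. Morse, "Games on signed graphs," *Automatica*, vol. 140, 2022.

[4] Y. Li and A. S. Morse, "The power allocation game on a network: A paradox," arXiv:1802.03669, 2018.

[5] Y. Li, J. Yue, F. Liu, and A. S. Morse, "The power allocation game on a network: Computation issue," arXiv:1805.02138, 2018.

[6] M. A. Satterthwaite and H. Sonnenschein, "Strategy-proof allocation mechanisms at differentiable points," *Review of Economic Studies*, vol. 48, pp. 587–597, 1981.

[7] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, pp. 57–84, 1993.

[8] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games and Economic Behavior*, vol. 13, pp. 111–124, 1996.
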